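# High-Accuracy Training with Less Than One Bit per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit centering, the technique behind the HALP algorithm, reaches arbitrarily accurate solutions with a low-precision inner loop. It still stores a full-precision center, together with an offset whose bit width grows with the condition number. We ask whether either has to be stored, and show that for least squares neither does. Consider $N$ examples, $d$ parameters, condition number $\kappa$ and accuracy $\epsilon$, and let $\Lambda\approx\log(Nd\kappa/\epsilon)$. We describe an algorithm called HALM whose entire writable memory is $d/\Lambda^{1-o(1)}+\mathrm{poly}(\Lambda)$ bits, compared with order $d\Lambda$ for HALP. It writes the solution to an output stream in time $(N+\sqrt{N\kappa})\,d\cdot(Nd\kappa/\epsilon)^{o(1)}$, which matches accelerated full-precision variance reduction up to the subpolynomial factor. The main idea is to split the condition number among many nested subproblems, whose low-precision inner loops run reversibly in one shared register. As a consequence, polynomially conditioned $d\times d$ linear systems can be solved in polynomial time with $O(d(\log\log d)^4/\log d)$ bits of working space.

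## 1 Introduction

Least-squares regression is the most basic training problem with a finite-sum structure:

$$
\text{minimize } f(w)=\frac1N\sum_{i=1}^N\frac12(x_i^Tw-y_i)^2+\frac\lambda2\|w\|^2\quad\text{over } w\in\mathbb R^d. \tag{1}
$$

De Sa et al. [1] showed that such problems can be solved to any accuracy by a low-precision version of SVRG [2]. Their algorithm, HALP, writes the model as a full-precision *center* plus a low-precision *offset*. An inner loop optimizes the offset. An outer loop adds it to the center and shrinks the scale of the representation.

HALP makes the inner loop cheap, but its memory is still that of a full-precision method. This leads to our question: *how many bits per parameter does efficient high-accuracy training need, if we count all of its working memory?*

The HALP paper suggests two reasons to expect about $\log(\kappa/\epsilon)$. First, an accurate solution has $\log(1/\epsilon)$ bits in each coordinate. Second, its convergence theorem asks for $\log\kappa$ bits in the offset, and its linear regression experiment shows a fixed bit width breaking down as $\kappa$ grows. The first reason concerns only the output, which can be emitted a piece at a time. The second is more serious, because every step of an iterative method starts from the stored result of the previous step. Recomputing that result saves memory, but the standard ways of doing so take superpolynomial time.

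We show that *a vanishing number of bits per parameter is enough, at almost no cost in the exponent of the runtime*. Our contributions are as follows.

- In Section 3, we set up the model and recall what plain recomputation gives: sublinear memory, at a superpolynomial cost in $\kappa$.
- In Section 4, we introduce HALM, *High-Accuracy Low-Memory*, and prove that it combines sublinear memory with nearly the runtime of accelerated SVRG.
- In Section 5, we derive a polynomial-time, sublinear-space solver for polynomially conditioned linear systems and discuss the limits of the result.

Table 1 compares these bounds with earlier ones.

**Table 1.** Cost of solving (1) to accuracy $\epsilon$, with $\Lambda\approx\log_2(Nd\kappa/\epsilon)$. Memory bounds omit an additive $\mathrm{poly}(\Lambda)$, a full-precision number counts as $O(\Lambda)$ bits, and $\eta>0$ is any constant.

| Algorithm | Runtime | Bits of working memory |
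|---|---|---|
| SVRG [2], HALP [1] | $(N+\kappa)\,d\,\Lambda^{O(1)}$ | $O(d\Lambda)$ |
| Accelerated SVRG [3, 4] | $(N+\sqrt{N\kappa})\,d\,\Lambda^{O(1)}$ | $O(d\Lambda)$ |
| Liu, Nguyen and Yang [5] | $Nd^4\Lambda^{O(1)}$ | $O(d\Lambda)$ |
| Recomputation (Section 3) | $Nd\,(\kappa\Lambda)^{O(\log\Lambda)}$ | $O(d/\Lambda^2)$ |
| **HALM** | $(N+\sqrt{N\kappa})\,d\,2^{O(\Lambda/\log\Lambda)}$ | $O(d\log^7\Lambda/\Lambda)$ |
| **HALM** | $O_\eta((N+\sqrt{N\kappa})\,d\,2^{\eta\Lambda})$ | $O_\eta(d\log^4\Lambda/\Lambda)$ |

## 2 Related work

For linear systems, bit centering is a form of iterative refinement [6]. Analyses of low-precision training such as [1, 7] bound the width of a stored iterate, so they use at least one bit per parameter. Memory lower bounds for regression, such as [8], concern streams of fresh samples. They do not apply when the dataset can be reread, as it is in HALP.

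Linear systems can be solved in $O(\log^2 d)$ space through Csanky's algorithm [9], but this takes superpolynomial time. The closest work on efficient solvers is by Liu, Nguyen and Yang [5]. They use $O(d\log d)$ bits on polynomially bounded integer inputs, with no assumption on the condition number, and explicitly leave sublinear space aside. Kelner's recent solver [10] has only logarithmic dependence on the condition number, with a quadratic storage bound. We know of no published polynomial-time algorithm that uses $o(d)$ bits on general polynomially conditioned systems.

Sublinear space and polynomial time are known to be compatible for directed connectivity, by work of Barnes, Buss, Ruzzo and Schieber [11]. Their recursion over pieces of a vector has recently been adapted to path counting and matrix powering [12, 13]. It computes the $\ell$-th power of a matrix from pieces of size $d/k$ with overhead $k^{O(\log\ell)}$. This is superpolynomial when $\ell=\mathrm{poly}(d)$ and $k\to\infty$. Our warmup is this known recursion.

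HALM borrows several other ideas.

- Computing in occupied memory and then restoring it is the principle of catalytic computation [14, 15]. Running a linear process twice and subtracting the results is used in that setting by Cook and Pyne [16].
- Exactly reversible integer leapfrog steps come from molecular dynamics [17].
- Our estimates for elimination in a random basis follow standard arguments in randomized linear algebra [18, 19].
- Chains of regularized sketches appear in [20, 21].
- The analysis of nearly square sparse embeddings by universality follows [22].

What is new is the way these tools are combined. We split the spectrum so that each nested subproblem has both a small dimension and a small condition number. We then make the approximate solvers for these subproblems nearly norm-preserving, so that they can all share one low-precision register.

## 3 Warmup: Recomputing instead of storing

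We first describe how memory is counted. We then describe how to work with vectors that are too large to store, and state what this gives by itself.

**Model.** The dataset is in read-only random-access memory, and we can read the leading bits of any entry. The output is a write-only stream. *Everything else counts as working memory*, including the recursion stack and the random seed. Time is measured in bit operations.

We scale (1) so that $\|x_i\|^2+\lambda\le1$ and $|y_i|\le1$, where $\lambda\ge0$. The solution is $w^*=H^{-1}b$, with

$$
H=\Sigma+\lambda I,\qquad \Sigma=\frac1N\sum_i x_ix_i^T,\qquad b=\frac1N\sum_i y_ix_i .
$$

We are given $\kappa\ge1$ with $H\succeq I/\kappa$, so $\kappa$ is the condition number $L/\mu$ of [1]. Given $0<\epsilon<1$, the goal is to output $w$ with $\|w-w^*\|\le\epsilon$. Logarithms are in base two. We let $\Lambda$ be the least power of two that exceeds both $\log(Nd\kappa/\epsilon)$ and a sufficiently large absolute constant.

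**Representation.** Let $n$ be the least power of two with $n\ge\max(2d,\Lambda^{20})$. A *tile* is a set of at most $r=n/\Lambda^5$ consecutive coordinates. We write $v_\tau$ for the restriction of $v$ to a tile $\tau$, extended by zeros. Our vectors have dimension at most $4n$, so each has a fixed partition into at most $k=4\Lambda^5$ tiles. Sums and loops over tiles refer to this partition.

A *routine* for a matrix $M$ takes a precision $p$, a tile $\tau$, and a vector $v$ supported on one tile with $\|v\|\le1$. It returns $(Mv)_\tau$ or $(M^Tv)_\tau$, as requested, with Euclidean error at most $2^{-p}$. Tiles are small enough to keep in high precision. Routines can be composed without storing a whole vector, because

$$
(MM'v)_\tau=\sum_{\tau'}\big(M\,(M'v)_{\tau'}\big)_\tau. \tag{2}
$$

**Algorithm.** One pass over the dataset gives a routine for $H$. The Newton–Schulz iteration $Y_0=I$, $Y_{i+1}=2Y_i-Y_iHY_i$ approximates $H^{-1}$ after $O(\log(\kappa\Lambda))$ steps. We evaluate it recursively using (2).

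**Theory.** This gives the following bound, which is essentially known [11, 13].

**Theorem 1.** *Problem (1) can be solved to accuracy $\epsilon$ with $O(d/\Lambda^2)+\Lambda^{O(1)}$ bits of working memory in time $Nd\,(\kappa\Lambda)^{O(\log\Lambda)}$.*

The difficulty is that every halving of the condition number costs a factor of $k$. To avoid it, we must be able to take many consecutive steps on a stored iterate.

## 4 HALM: High accuracy with low memory

HALM has four parts. First, we perform bit centering without storing the center, so that only coarse solves need a stored iterate. Second, we let nested coarse solves share their memory. Third, we split a linear system into small, well-conditioned systems. Finally, we use the finite-sum structure to avoid most passes over the data.

**Bit centering without a center.** A *coarse solver of quality $\gamma$* for a positive definite matrix $P$ takes a tile $\tau$ and a vector $v$ supported on one tile with $\|v\|\le1$. It returns $R(v)_\tau$, where $R(v)$ is a vector that does not depend on $\tau$ and satisfies

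$$
\|v-PR(v)\|\le\gamma.
$$

We regard $R(v)$ as a center that can be recomputed on demand. By linearity, each tile of its residual can be corrected separately. Algorithm 1 uses the same solver for the center and for the corrections, so the number of correct bits roughly doubles. Only $O(\log\Lambda)$ levels of recomputation are then needed.

> **Algorithm 1: Bit centering without a center**
>
> **given:** a routine for $P$, a coarse solver $R$ of quality $\gamma$, a target $\gamma'\in[4k\gamma^2,\gamma]$, an input $v$, and an output tile $\tau$.
>
> 1. $w\leftarrow R(v)_\tau$.
> 2. **for** each tile $\tau'$:
>    - **re-center:** compute $\phi_{\tau'}$ within $\gamma'/(4k)$ of $(v-PR(v))_{\tau'}$, recomputing $R(v)$ one tile at a time;
>    - **re-scale and solve:** $w\leftarrow w+2\gamma\,R(\phi_{\tau'}/(2\gamma))_\tau$.
> 3. **return** $w$, truncated to $\log(1/\gamma')+O(\Lambda)$ fractional bits.

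**Sharing one register.** Our coarse solvers will be nested: each step of one calls the next. Giving each its own iterate would take at least $d$ bits in total. Instead, all of them use one *register*

$$
Z=(u,z)\in\mathbb Z^{4s}\times\mathbb Z^s,\qquad \|Z\|\le\rho .
$$

Here $s=n/m$, where $m\ge8$ and the capacity $\rho$ are powers of two. A solver finds the register occupied by its caller, and must return it unchanged.

Suppose that $P=C^TC$, where $C\in\mathbb R^{4s\times s}$ has singular values in $[1/K,1]$. Algorithm 2 runs undamped leapfrog dynamics from whatever the register holds. It does so twice, once with the input added, and subtracts the results. Unlike gradient descent, these dynamics can be undone exactly. They also nearly preserve the norm, so deep nesting does not overflow the register.

Below, $Q$ rounds to the nearest integer, $h=\Lambda^{-2}$, and $T$ is the least power of two with $T\ge32kK/h$.

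> **Algorithm 2: Reversible low-precision inner loop**
>
> **given:** a routine for $C$, an input $v$, an output tile $\tau$, and the register $(u,z)$.
>
> 1. $w\leftarrow0$.
> 2. **for** $\sigma=0,1$:
>    - $z\leftarrow z+\sigma\,Q(h\rho v)$;
>    - **for** $t=0$ **to** $T-1$:
>      - $w\leftarrow w+(2\sigma-1)\frac{h}{\rho T}\binom{T-t}{2}z_\tau$;
>      - $u\leftarrow u+Q(hCz)$;
>      - $z\leftarrow z-Q(hC^Tu)$;
>    - undo these $2T$ register updates in reverse order;
>    - $z\leftarrow z-\sigma\,Q(h\rho v)$.
> 3. **return** $w$.

The two leapfrog updates are carried out one tile at a time. To update a tile, we move its contents to private memory and *set it to zero in the register*. We compute its increment to within $1/(2k)$ by calling the routine for $C$ on a copy of each tile of the other vector. We then round, apply the increment, and write the tile back. Zeroing the tile ensures that the calls see the same register when the update is undone.

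**Splitting the condition number.** Let $A$ be an $n\times n$ positive definite matrix, and let $\Gamma_1,\Gamma_2,\dots$ be consecutive blocks of $s$ columns of a random matrix $G$. We eliminate one block at a time. Starting from $W_0=0$, set

$$
V_i=\Gamma_i-W_{i-1}A\Gamma_i,\qquad P_i=V_i^TAV_i,\qquad W_i=W_{i-1}+V_iP_i^{-1}V_i^T. \tag{3}
$$

In a random basis, the pivot $P_i$ sees roughly the $i$-th group of $s$ eigenvalues of $A$. We pad $A$ with a diagonal matrix so that its spectrum has no large gaps. The logarithm of each pivot's condition number is then an $O(1/m)$ fraction of that of $A$, up to an additive $O(\log\Lambda)$. Moreover, the product of these condition numbers telescopes. To put $P_i$ in the form that Algorithm 2 needs, we compress a factor of it to $4s$ rows with a random matrix $S$.

**Variance reduction.** Let $J\ge1$, let $\psi$ be the least power of two with $\psi\ge\kappa^{1/(2J)}$, and put $\mu_j=\psi^{-2j}$. For $j=0,\dots,J$ we form a sketch $X_j$ from about $\min(N,1/\mu_j)$ sampled examples, and define

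$$
F_j=\begin{pmatrix}X_j\\ \sqrt{\lambda+\mu_j}\,I\end{pmatrix},\qquad H_j=F_j^TF_j .
$$

The matrix $H_j$ approximates $H+\mu_jI$ within constant factors. For $j\ge1$, we also define

$$
B_j=H_j+\mu_{j-1}I,\qquad M_j=H_jB_j^{-1},\qquad \hat F_j=\begin{pmatrix}M_j\\ \sqrt{\mu_{j-1}}\,F_jB_j^{-1}\end{pmatrix}. \tag{4}
$$

Then $\hat F_j^T\hat F_j=M_j$, and $M_j$ has condition number $O(\psi^2)$. As in SVRG, the stages that are called most often read the fewest examples.

**Efficient implementation.** The random matrices are sparse, and are regenerated from short seeds whenever they are needed. Let $N'$ be the power of two in $[N,2N)$, put $x_i=0$ for $i>N$, and let $D_j=2\Lambda^{48}\min(N,1/\mu_j)$. We use

$$
\begin{aligned}
G&=\Lambda^{-24}\sum_{t=1}^{n\Lambda^{48}}\xi_te_{a_t}e_{c_t}^T\in\mathbb R^{n\times n},\\
S&=\Lambda^{-24}\sum_{t=1}^{4n\Lambda^{48}}\xi_te_{a_t}e_{c_t}^T\in\mathbb R^{4s\times4n},\\
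X_j&=\sqrt{\frac{N'}{ND_j}}\sum_{t=1}^{D_j}\xi_te_{a_t}x_{c_t}^T\in\mathbb R^{2n\times d}.
\end{aligned} \tag{5}
$$

Each triple $(\xi_t,a_t,c_t)$ is a uniformly random combination of a sign, a row index, and a column index. For $X_j$, the index $c_t$ ranges over $\{1,\dots,N'\}$ instead. Within a matrix, the triples are $4\Lambda^4$-wise independent. They are read off from the values of a random polynomial of degree less than $4\Lambda^4$ over a field of size $2^{O(\Lambda)}$. Different matrices use independent seeds.

**Algorithm.** Combining these parts gives Algorithm 3. No matrix in it is ever stored. Each line only defines a routine in terms of earlier ones.

> **Algorithm 3: HALM**
>
> **given:** the dataset, $\kappa$, $\epsilon$, and parameters $m,J$.
>
> 1. Draw the seeds for (5).
> 2. **for** each choice of power-of-two scale factors for the pivots:
>    - Clear the register. Obtain $H_0^{-1}$ by Newton–Schulz iteration.
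>    - **for** $j=1$ **to** $J$:
>      - obtain $B_j^{-1}$ from $H_{j-1}^{-1}$ by Newton–Schulz iteration;
>      - obtain $M_j^{-1}$ from $\hat F_j$ by (3), using Algorithms 1 and 2 for the pivots;
>      - set $H_j^{-1}=B_j^{-1}M_j^{-1}$.
>    - Obtain $H^{-1}$ from $H_J^{-1}$ by Newton–Schulz iteration.
>    - If the resulting $w\approx H^{-1}b$ has a small residual, output it tile by tile and **stop**.
> 3. Report failure.

**Theory.** Our main theorem gives a tradeoff between memory and time.

**Theorem 2.** *Let $m,J$ be positive integers with $mJ\le\Lambda$, and run HALM with $m$ rounded up to a power of two that is at least 8. With probability at least $1-2^{-\Lambda}$ it outputs $w$ with $\|w-w^*\|\le\epsilon$, and otherwise it reports failure. It uses*

$$
O\!\left(\frac dm\left(\frac{\log\kappa}{mJ}+\log\Lambda\right)\right)+\Lambda^{O(1)}
$$

*bits of working memory, and runs in time*

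$$
\big(N+\sqrt{N\kappa}\big)\,d\cdot\kappa^{1/(2J)}\,2^{O(mJ\log^2\Lambda)}.
$$

The two factors in the memory bound are the length of the register and its average bit width. The width is still logarithmic in a condition number, as it is in HALP, but it is now the condition number of a single pivot.

The HALM rows of Table 1 follow from two choices of parameters.

- Taking $J=\log\Lambda$ and $m=\lceil\Lambda/\log^4\Lambda\rceil$ gives $O(d\log^7\Lambda/\Lambda)$ bits, with a time overhead of $2^{O(\Lambda/\log\Lambda)}=(Nd\kappa/\epsilon)^{o(1)}$.
- For fixed $\eta>0$ and large $\Lambda$, take $J=\lceil1/\eta\rceil$ and $m=\lfloor c\eta\Lambda/(J\log^2\Lambda)\rfloor$ with a small constant $c$. This gives $O_\eta(d\log^4\Lambda/\Lambda)$ bits, with overhead at most $2^{\eta\Lambda}$.

## 5 Consequences and limitations

**Linear systems.** A square system $Aw=y$ is an instance of (1) with $N=d$ and $\lambda=0$, after dividing $A$ and $y$ by a common power of two. Under the hypotheses below, $\kappa=\mathrm{poly}(d)$ and $\Lambda=\Theta(\log d)$. The second choice of parameters therefore gives the following.

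**Corollary 3.** *Fix $c>0$. Suppose that $A\in\mathbb Z^{d\times d}$ and $y\in\mathbb Z^d$ have entries of magnitude at most $d^c$, and that $\|A^{-1}\|\le d^c$. A randomized polynomial-time algorithm outputs $A^{-1}y$ to within $d^{-c}$, with high probability, using*

$$
O\!\left(\frac{d(\log\log d)^4}{\log d}\right)
$$

*bits of working space.*

**Limitations.** The results are asymptotic. The constants and polylogarithmic terms are large, and we have not implemented HALM. Its overhead is subpolynomial but not polylogarithmic, so it does not have a linear convergence rate. We bound total memory and not the width of the arithmetic, since the few tiles in use at any moment are held in high precision. Finally, both Algorithm 1 and Algorithm 2 rely on the gradient being affine. We do not know whether a similar result holds for logistic regression.

## 6 Conclusion

We asked how much of the state kept by bit centering is necessary. For least squares, the center can be recomputed, and the offset can be replaced by a shared register much shorter than the model. The resulting algorithm uses a vanishing number of bits per parameter, with nearly the runtime of accelerated variance reduction. Each level of nesting costs at least a constant factor in time, so in polynomial time our method stops near $d/\log d$ bits. Whether substantially less memory suffices remains open.

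## A Proofs

We first fix conventions for counting resources. We then prove six lemmas, followed by the two theorems.

**Magnitudes.** Every matrix for which we build a routine has norm $2^{O(\Lambda)}$, including every inverse. To apply a routine to a vector of norm $2^{O(\Lambda)}$, we scale the vector by a power of two and increase the precision by $O(\Lambda)$. Explicit scalars, including square roots, are computed to the precision needed. We assume that all requested precisions are at most $\Lambda^3$, and check this in the proofs of the theorems.

**Reductions.** A *reduction* builds a routine or a coarse solver from given ones. It has *fan-out* $c$ and *depth* $\Delta$ if one call at precision $p$:

- makes at most $c$ calls to the given procedures, at precision $p+O(\Delta\Lambda)$;
- stores $O(\Delta)$ tiles and counters, with $O(p+\Delta\Lambda)$ bits per number;
- takes time $cn\Lambda^{O(1)}$ outside those calls.

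Nesting two reductions adds their depths, and multiplies their fan-outs up to a constant factor.

**Load.** A procedure has *load* $\ell$ if, whenever it starts with $\|Z\|\le(1-6h\ell)\rho$, it meets its specification, keeps $\|Z\|\le\rho$, and restores $Z$ exactly. Its answer may depend on $Z$. Once the seeds and scale factors are fixed, the answer is a deterministic function of $Z$ and the arguments. A procedure that ignores the register has load zero. The reductions in Lemmas 1–3 do not touch the register themselves, so they do not increase load.

**Lemma 1.** *Given routines for two matrices, there are reductions of fan-out $O(k)$ and depth $O(1)$ for their sum, product, transposes, scalar multiples and contiguous submatrices, and for block matrices with $O(1)$ blocks formed from them.*

*Proof.* For a product, use (2) and keep one intermediate tile at a time. If each call has error at most $\delta$, the total error is at most $k(1+\|M\|)\delta$. So $O(\Lambda)$ extra bits of precision suffice. Each of the other operations takes $O(1)$ calls. ∎

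**Lemma 2.** *Let $B$ be positive definite and $Y$ symmetric, with the eigenvalues of $YB$ in $[1/c,c]$ for a known $c\ge1$. Given routines for $B$ and $Y$, there is a reduction for $B^{-1}$ of depth $O(\log(c\Lambda))$ and fan-out $\Lambda^{O(\log(c\Lambda))}$.*

*Proof.* Let $Y_0=Y/c$ and $Y_{i+1}=2Y_i-Y_iBY_i$. Then

$$
I-B^{1/2}Y_iB^{1/2}=\big(I-B^{1/2}Y_0B^{1/2}\big)^{2^i}.
$$

The matrix in parentheses has its spectrum in $[0,1-c^{-2}]$. Therefore $0\preceq Y_i\preceq B^{-1}$, and

$$
\|B^{-1}-Y_i\|\le\|B^{-1}\|\exp(-2^i/c^2).
$$

This is at most $2^{-p-1}$ after $O(\log(c\Lambda))$ steps. Evaluate that iterate at precision $p+1$, applying Lemma 1 a constant number of times per step. ∎

**Lemma 3.** *Given a routine for a positive definite $P$ and a coarse solver for $P$ of quality $1/(8k)$, there is a reduction for $P^{-1}$ of depth $O(\log\Lambda)$ and fan-out $\Lambda^{O(\log\Lambda)}$.*

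*Proof.* Consider Algorithm 1. Every call that it makes starts with the same register. Hence all recomputations of $R(v)$ agree, and the vectors $\phi_{\tau'}$ do not depend on the output tile. Also $\|\phi_{\tau'}\|\le2\gamma$, so the recursive inputs have norm at most one.

Before truncation, the algorithm returns a tile of

$$
R'(v)=R(v)+2\gamma\sum_{\tau'}R\big(\phi_{\tau'}/(2\gamma)\big).
$$

Its residual is

$$
v-PR'(v)=\Big(v-PR(v)-\sum_{\tau'}\phi_{\tau'}\Big)+2\gamma\sum_{\tau'}\Big(\frac{\phi_{\tau'}}{2\gamma}-PR\Big(\frac{\phi_{\tau'}}{2\gamma}\Big)\Big).
$$

This has norm at most $\gamma'/4+2k\gamma^2\le3\gamma'/4$. Truncation adds at most $\gamma'/4$. So Algorithm 1 is a coarse solver of quality $\gamma'$. It makes $O(k^2)$ calls and stores $O(1)$ tiles.

Choose a power of two $\gamma^*=2^{-p-O(\Lambda)}$ that is smaller than both $1/(8k)$ and $2^{-p}/\|P^{-1}\|$. Apply the construction repeatedly, with $\gamma'=\max(4k\gamma^2,\gamma^*)$. The quantity $4k\gamma$ starts at $1/2$ and is squared at each step but the last. We thus reach quality $\gamma^*$ in $O(\log\Lambda)$ steps, and a solver of that quality applies $P^{-1}$ with error at most $2^{-p}$. ∎

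**Lemma 4.** *Let $C\in\mathbb R^{4s\times s}$ have singular values in $[1/K,1]$ and a routine of load $\ell$. Suppose that $T^4\sqrt{4s}\le\rho\le2^{O(\Lambda)}$. Then Algorithm 2 is a coarse solver for $C^TC$ of quality $1/(8k)$ and load $\ell+1$. It has fan-out $K\Lambda^{O(1)}$ and depth $O(1)$.*

*Proof.* We analyze the exact dynamics first, and then account for the register and for rounding.

*Exact dynamics.* Define

$$
\Phi_1(u,z)=(u+hCz,\ z),\qquad \Phi_2(u,z)=(u,\ z-hC^Tu),
$$

$$
\mathcal E_\pm(u,z)=\|u\|^2\pm h\,u^TCz+\|z\|^2 .
$$

Expanding gives $\mathcal E_-\circ\Phi_1=\mathcal E_+$ and $\mathcal E_+\circ\Phi_2=\mathcal E_-$. Both forms lie between $(1-h/2)\|Z\|^2$ and $(1+h/2)\|Z\|^2$. So every alternating product of $\Phi_1$ and $\Phi_2$, of any length, has norm at most

$$
\sqrt{\frac{1+h/2}{1-h/2}}\le1+h. \tag{6}
$$

Let $(\bar u_t,\bar z_t)=(\Phi_2\Phi_1)^t(0,v)$. Summing the updates gives

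$$
\bar u_t=hC\sum_{i<t}\bar z_i,\qquad \bar z_t=v-h^2C^TC\sum_{i<t}(t-i)\bar z_i .
$$

Averaging the second identity over $t=0,\dots,T-1$ gives

$$
v-C^TC\bar R=\frac1T\sum_{t<T}\bar z_t,\qquad\text{where}\quad \bar R=\frac{h^2}T\sum_{t<T}\binom{T-t}2\bar z_t .
$$

By the first identity and (6), $\|\sum_{t<T}\bar z_t\|\le K\|\bar u_T\|/h\le2K/h$. Therefore

$$
\|v-C^TC\bar R\|\le\frac{2K}{hT}\le\frac1{16k}. \tag{7}
$$

*No overflow.* Let $\zeta=\sqrt{4s}$, and let the initial register satisfy $\|Z_0\|\le(1-6h(\ell+1))\rho$. We argue by induction over the tile updates.

While all calls are accurate, each leapfrog update differs from the exact one by at most $\zeta/2+1/2\le\zeta$. Rounding $h\rho v$ also costs at most $\zeta$. By (6), the norm between leapfrog updates is at most

$$
(1+h)\big(\|Z_0\|+h\rho+(2T+1)\zeta\big).
$$

A partly completed update adds at most $h$ times this bound, plus $\zeta$. Zeroing a tile cannot increase the norm. Our assumption on $\rho$ gives $(2T+2)\zeta\le h\rho$. So at the start of every call,

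$$
\|Z\|\le(1+h)^2(\|Z_0\|+2h\rho)\le\|Z_0\|+6h\rho\le(1-6h\ell)\rho .
$$

The call is therefore accurate, stays within capacity, and restores the register. This completes the induction.

*Exact restoration.* The increment of a tile is a deterministic function of the register with that tile set to zero. This zeroed register is the same immediately before and immediately after the update. We can thus recompute the increment exactly and reverse it. Undoing the tile updates in reverse order visits the same states as the forward run, and each of the two runs ends at $Z_0$.

*Accuracy.* Let $z_t^{(0)}$ and $z_t^{(1)}$ be the iterates of the two runs. They do not depend on the output tile. The contribution of $Z_0$ cancels in their difference, so (6) gives

$$
\|z_t^{(1)}-z_t^{(0)}-h\rho\bar z_t\|\le(1+h)(4T+1)\zeta\le10T\zeta .
$$

The algorithm returns, exactly, a tile of the dyadic vector

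$$
R=\frac h{\rho T}\sum_{t<T}\binom{T-t}2\big(z_t^{(1)}-z_t^{(0)}\big).
$$

It follows that

$$
\|R-\bar R\|\le\frac h{\rho T}\cdot\frac{T^3}2\cdot10T\zeta\le\frac{5h}T\le\frac1{16k}.
$$

Together with (7) and $\|C\|\le1$, this proves the quality bound. The algorithm makes $O(Tk^2)$ calls at precision $O(\Lambda)$, and stores $O(1)$ private tiles. ∎

The next lemma uses two published results.

1. *Gaussian singular values* [24, Theorem II.13]. Let $n_1\ge n_2$. The singular values of an $n_1\times n_2$ standard Gaussian matrix lie in $[\sqrt{n_1}-\sqrt{n_2}-t,\ \sqrt{n_1}+\sqrt{n_2}+t]$, except with probability $2e^{-t^2/2}$.

2. *Spectrum universality* [23, Section 2.2.1]. Let $X$ be a fixed self-adjoint matrix plus a sum of independent, centered, self-adjoint matrices of norm at most $R$. Put
$$
\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(X-\mathbb EX)w\rangle|^2 .
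$$
Let $X'$ be Gaussian with the same mean and covariance. Except with probability $\dim(X)e^{-t}$, the spectra of $X$ and $X'$ are within Hausdorff distance $O(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.

**Lemma 5.** *Let $Y=Y_0+\sum_{t=1}^DY_t$ be an $n_1\times n_2$ matrix with $n_2\le n_1\le4n$ and $D\le2^{O(\Lambda)}$. Suppose that $Y_0$ is fixed with $\|Y_0\|\le1$, and that the other summands are centered, $4\Lambda^4$-wise independent, and of norm at most $\Lambda^{-24}$. Suppose also that the Gaussian matrix with the same mean and covariance:*

- *has the form $Y_0+n_0^{-1/2}L_1\mathcal GL_2$, where $\|L_1\|,\|L_2\|\le1$, $n_0\ge\Lambda^{14}$, and $\mathcal G$ is standard Gaussian with at most $n_0$ rows and columns;*
- *has its singular values in $[\alpha,3]$ except with probability $e^{-\Lambda^6}$, where $1/(64\Lambda)\le\alpha\le1$.*

*Then the singular values of $Y$ lie in $[\alpha/4,6]$, except with probability $2^{-3\Lambda}$.*

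*Proof.* Suppose first that the summands are fully independent, and let

$$
X=\begin{pmatrix}I&Y\\Y^T&0\end{pmatrix}.
$$

Each singular value $\varsigma$ of $Y$ gives one nonpositive eigenvalue of $X$, the root of $x^2-x=\varsigma^2$ with $x\le0$. All other eigenvalues are at least 1.

For this matrix, $R\le\Lambda^{-24}$, $\sigma\le1$ and $\sigma_*\le2n_0^{-1/2}$. Universality with $t=\Lambda^6$ gives Hausdorff distance $O(\Lambda^{-4})$. Comparing nonpositive eigenvalues, each $\varsigma^2$ is within $O(\Lambda^{-4})$ of $[\alpha^2,9]$. So, except with probability $e^{-\Lambda^6/2}$, every $\varsigma^2$ lies in $[\alpha^2/2,16]$.

Now put $\nu=\Lambda^4$ and $\Psi=\operatorname{tr}\big[(I-Y^TY/16)^{2\nu}\big]\ge0$. We always have $\|Y\|\le2^{O(\Lambda)}$, and hence $\Psi\le2^{O(\Lambda^5)}$. Therefore

$$
\mathbb E\Psi\le n_2(1-\alpha^2/32)^{2\nu}+2^{O(\Lambda^5)}e^{-\Lambda^6/2}\le2n_2(1-\alpha^2/32)^{2\nu}.
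$$

Since $\Psi$ is a polynomial of degree $4\nu$ in the summands, its expectation is the same under $4\nu$-wise independence. A singular value outside $[\alpha/4,6]$ forces $\Psi\ge(1-\alpha^2/256)^{2\nu}$. By Markov's inequality, this has probability at most $2n_2e^{-\Omega(\nu\alpha^2)}\le2^{-3\Lambda}$. ∎

**Lemma 6.** *Let $F$ be a fixed matrix with $d$ columns, at most $3n$ rows, and singular values in $[1/K,1]$, where $K\le64\cdot2^{\Lambda/2}$ is a power of two. Suppose that $F$ has a routine of load $\ell$, and that $8\le m\le8\Lambda$. Let $\rho$ be the least power of two with $\rho\ge\sqrt{4s}\,(K^{1/m}\Lambda)^{c_0}$, for a large absolute constant $c_0$.*

*Except with probability $O(m)2^{-3\Lambda}$ over $G$ and $S$, one of $\Lambda^{O(m)}$ explicit choices of scale factors gives a routine for $(F^TF)^{-1}$ of load at most $\ell+m$. The reduction has fan-out $K\Lambda^{O(m\log\Lambda)}$ and depth $O(m\log\Lambda)$.*

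*Proof.* *Padding.* Put $\chi=\Lambda^3$, define $q$ by $2^q=2\chi K^2$, and let $g=\lfloor n/(4q)\rfloor$. Then $2\le q\le2\Lambda$ and $n/(16\Lambda)\le g\le n/8$.

Let $E$ be a diagonal matrix of size $n-d$ that contains each of $1,\frac12,\dots,2^{-(q-1)}$ exactly $g$ times. Its remaining entries, at least $n/4$ of them, equal $2^{-q}$. Let $\bar F$ be $F\oplus E^{1/2}$, extended by zero rows to have $4n$ rows, and let $A=\bar F^T\bar F$. The eigenvalues $\beta_1\ge\dots\ge\beta_n$ of $A$ satisfy

$$
\beta_t=1\ \ (t\le g),\qquad \beta_t=2^{-q}\ \ (t>3n/4),\qquad \beta_{t+g}\ge\beta_t/2\ \ (t+g\le n). \tag{8}
$$

The last inequality is clear if $\beta_t\le2^{1-q}$. Otherwise, $E$ contains $g$ copies of a value in $[\beta_t/2,\beta_t)$, and all of them come after position $t$.

Let $m'=7m/8$. The scale factors are $\omega_0=1$ and, for $1\le i\le m'$, the powers of two with $\omega_i\le\beta_{is}<2\omega_i$. There are at most $(q+1)^{m}$ possibilities for them.

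*The pivots.* Let $G_i=[\Gamma_1\cdots\Gamma_i]$, and let the columns of $U_t$ be the top $t$ eigenvectors of $A$. We apply Lemma 5 to $G_{m'}$, to $U_{is+g}^TG_i$, and, when $is>g$, to $G_i^TU_{is-g}$.

In each case the Gaussian model has independent $\mathcal N(0,1/n)$ entries, at most $n$ rows, and at least $g$ more rows than columns. The Gaussian bound with $t=g/(4\sqrt n)$ verifies the hypothesis with $\alpha=1/(64\Lambda)$. So, with $\theta=1/(256\Lambda)$, we may assume that

$$
\|G_{m'}\|\le6,\qquad \sigma_{\min}(U_{is+g}^TG_i)\ge\theta,\qquad \sigma_{\min}(G_i^TU_{is-g})\ge\theta .
$$

The second inequality and (8) give

$$
G_i^TAG_i\succeq\theta^2\beta_{is+g}I\succeq(\omega_i/\chi)I. \tag{9}
$$

Recursion (3) is block Gram–Schmidt in the inner product defined by $A$, so $W_i=G_i(G_i^TAG_i)^{-1}G_i^T$. In particular, $0\preceq W_i\preceq A^{-1}$, and

$$
v^T(A-AW_iA)v=\min_c\ (v-G_ic)^TA(v-G_ic).
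$$

If $is>g$, there is a $c$ with $U_{is-g}^T(v-G_ic)=0$ and $\|c\|\le\|v\|/\theta$. Hence

$$
\|A-AW_iA\|\le(1+6/\theta)^2\beta_{is-g+1}\le4(1+6/\theta)^2\omega_i\le\chi\omega_i/36. \tag{10}
$$

If $is\le g$, the final bound in (10) holds because $\|A\|=1=\omega_i$.

The pivot $P_i=\Gamma_i^T(A-AW_{i-1}A)\Gamma_i$ is a Schur complement of $G_i^TAG_i$. So (9) and (10) give

$$
(\omega_i/\chi)I\preceq P_i\preceq\chi\omega_{i-1}I. \tag{11}
$$

*Short factors.* Condition on $G$, and let the columns of $U$ be an orthonormal basis of the $s$-dimensional range of $\bar FV_i$. The Gaussian model of $SU$ is a $4s\times s$ matrix with independent $\mathcal N(0,1/(4s))$ entries. Lemma 5 applies with $\alpha=1/4$, so we may assume that the singular values of $SU$ lie in $[1/16,6]$. Define

$$
C_i=\frac{S\bar FV_i}{6\sqrt{\chi\omega_{i-1}}},\qquad K_i=96\chi\sqrt{\omega_{i-1}/\omega_i}.
$$

By (11), the singular values of $C_i$ lie in $[1/K_i,1]$. Also, $\chi\omega_{i-1}C_i^TC_i$ and $P_i$ agree up to constant factors in the semidefinite order.

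By (8), $\omega_{i-1}/\omega_i\le2^{\lceil s/g\rceil+1}$, and $s/g\le8q/m$. These ratios also telescope. Therefore

$$
K_i\le(K^{1/m}\Lambda)^{O(1)},\qquad \prod_{i=1}^{m'}K_i=(96\chi)^{m'}2^{q/2}=K\Lambda^{O(m)}. \tag{12}
$$

The first bound shows that $\rho$ meets the hypothesis of Lemma 4 for every $C_i$, once $c_0$ is large enough.

*The routines.* The matrices $G$, $S$ and $E^{1/2}$ have routines of load zero that take time $n\Lambda^{O(1)}$. Given a routine for $W_{i-1}$, we build the following in order:

1. routines for $V_i$, $P_i$, $C_i$ and $C_i^TC_i$, by Lemma 1;
2. a coarse solver for $C_i^TC_i$, by Lemma 4;
3. a routine for $(C_i^TC_i)^{-1}$, by Lemma 3;
4. a routine for $P_i^{-1}$, by Lemma 2 with constant $c$;
5. a routine for $W_i$, by Lemma 1.

Together these steps have fan-out $K_i\Lambda^{O(\log\Lambda)}$ and depth $O(\log\Lambda)$, and they add one to the load. By (12), the routine for $W_{m'}$ has the resource bounds claimed in the lemma.

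Finally, let $Y$ be the leading $d\times d$ block of $W_{m'}$. For $v$ supported on the first $d$ coordinates, (10) gives

$$
\|v-AW_{m'}v\|=\|(A-AW_{m'}A)A^{-1}v\|\le\chi2^{-q}K^2\|v\|=\|v\|/2 .
$$

Since $A$ is block diagonal, it follows that $\|I-F^TFY\|\le1/2$. The eigenvalues of $YF^TF$ are real, so they lie in $[1/2,3/2]$. One more application of Lemma 2 gives $(F^TF)^{-1}$. We used Lemma 5 $O(m)$ times, which gives the probability bound. ∎

We can now prove the theorems.

*Proof of Theorem 1.* One pass over the examples applies $H$ to a tile, or computes a tile of $b$. It takes time $Nn\Lambda^{O(1)}$ and stores $O(1)$ tiles. Apply Lemma 2 with $B=H$, $Y=I$ and $c=\kappa$, and output

$$
w_\tau\approx\sum_{\tau'}(H^{-1}b_{\tau'})_\tau \tag{13}
$$

at precision $O(\Lambda)$. The depth is $O(\Lambda)$, so all precisions are $O(\Lambda^2)$. The memory is $O(r\Lambda^3)=O(n/\Lambda^2)$. The number of passes is $\Lambda^{O(\log(\kappa\Lambda))}=(\kappa\Lambda)^{O(\log\Lambda)}$. ∎

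*Proof of Theorem 2.* After rounding $m$, we have $mJ\le8\Lambda$. Also $\psi<2\kappa^{1/(2J)}$, so $\kappa\le1/\mu_J\le4^J\kappa=2^{O(\Lambda)}$.

*The sketches.* We apply Lemma 5 to $F_j(H+\mu_jI)^{-1/2}$. Because $H\succeq x_ix_i^T/N$ and $\|x_i\|\le1$,

$$
x_i^T(H+\mu_jI)^{-1}x_i\le\min(N,1/\mu_j).
$$

So the choice of $D_j$ bounds each random summand by $\Lambda^{-24}$.

The Gaussian model of $X_j$ is $(2n)^{-1/2}\mathcal G\Sigma^{1/2}$, where $\mathcal G$ is $2n\times d$ and $2n\ge4d$. Except with probability $2e^{-n/16}$, the singular values of $(2n)^{-1/2}\mathcal G$ lie in $[1/4,7/4]$. When they do, so do the singular values of the Gaussian model of $F_j(H+\mu_jI)^{-1/2}$. Lemma 5 therefore gives

$$
2^{-8}(H+\mu_jI)\preceq H_j\preceq36(H+\mu_jI) \tag{14}
$$

for all $j$, except with probability $(J+1)2^{-3\Lambda}$.

*The chain.* By (14), each of the pairs $(H_0,I)$, $(B_j,H_{j-1})$ and $(H,H_J)$ agrees up to constant factors. So Lemma 2, with constant $c$, justifies the Newton–Schulz steps of Algorithm 3.

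The matrices $H_j$ and $B_j$ commute, so (4) gives

$$
\hat F_j^T\hat F_j=H_j(H_j+\mu_{j-1}I)B_j^{-2}=M_j .
$$

By (14), $H_j\succeq2^{-8}\mu_jI$. Hence the spectrum of $M_j$ lies in $[K^{-2},1]$ with $K=32\psi$.

The matrix $\hat F_j$ has at most $3n$ rows. It is determined by $X_j$, so it is independent of $G$ and $S$. Lemma 6 therefore gives a routine for $M_j^{-1}$, and then $H_j^{-1}=B_j^{-1}M_j^{-1}$. All stages have the same $K$, so they use the same register and the same capacity $\rho$.

The total failure probability is $O(mJ)2^{-3\Lambda}\le2^{-\Lambda}$. The total load is at most $mJ\le8\Lambda\le1/(6h)$, so the routine for $H^{-1}$ may be started from $Z=0$.

*Memory.* The total depth is $O(mJ\log\Lambda)=O(\Lambda\log\Lambda)$. Starting from precision $O(\Lambda)$, every requested precision is $O(\Lambda^2\log\Lambda)\le\Lambda^3$, as we assumed. The private tiles occupy

$$
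O(r\Lambda^3\log^2\Lambda)=O(n\log^2\Lambda/\Lambda^2)=O(n/m)
$$

bits. The seeds and scale factors occupy $\Lambda^{O(1)}$ bits.

We store the register with a self-delimiting code that uses $O(1+\log(1+|Z_i|))$ bits for coordinate $i$. By concavity and $\|Z\|\le\rho$, its length is

$$
O\big(s+s\log(1+\rho/\sqrt s)\big)=O\!\left(\frac nm\left(\frac{\log K}m+\log\Lambda\right)\right).
$$

A tile can be read or replaced in time $n\Lambda^{O(1)}$, by scanning and shifting this code in place. Since $\log K=O(1+(\log\kappa)/J)$ and $n=O(d+\Lambda^{20})$, the memory bound follows.

*Time.* Enumerating the summands in (5) applies $F_j$ or its transpose in time $n\min(N,\psi^{2j})\Lambda^{O(1)}$. Let $t_j$ be the largest time taken by a call to $H_j^{-1}$. Then $t_0\le n\Lambda^{O(\log\Lambda)}$. Using $\min(N,\psi^{2j})\le\sqrt N\psi^j$, Lemmas 2 and 6 give

$$
t_j\le\psi\,\Lambda^{O(m\log\Lambda)}\big(t_{j-1}+n\sqrt N\,\psi^j\big).
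$$

By induction,

$$
t_J\le n\sqrt N\,\psi^{J+1}\Lambda^{O(mJ\log\Lambda)}\le d\sqrt{N\kappa}\,\kappa^{1/(2J)}\,2^{O(mJ\log^2\Lambda)}.
$$

A call to $H^{-1}$ makes $\Lambda^{O(\log\Lambda)}$ calls to $H_J^{-1}$ and passes over the dataset. Its time therefore has the bound stated in the theorem.

*Finding the scale factors.* There are $\Lambda^{O(mJ)}$ choices, and we try them in turn. We abandon an attempt, and clear its memory, if it overflows the register or exceeds the time and memory bounds above.

For each choice, define a candidate $w$ by (13), starting every call from $Z=0$. The candidate is a deterministic function of the seeds and the choice, so its tiles can be recomputed consistently. We take the precision $O(\Lambda)$ large enough that correct routines give $\|w-w^*\|\le\epsilon/(4\kappa)$.

With $k^{O(1)}$ calls and passes, we estimate $\|b-Hw\|$ to within $\epsilon/(4\kappa)$. We accept if the estimate is at most $\epsilon/(2\kappa)$. Every accepted candidate satisfies

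$$
\|w-w^*\|\le\kappa\|b-Hw\|\le\epsilon .
$$

Outside the failure event above, the correct choice passes this test, because $\|H\|\le1$. We recompute the first accepted candidate and output it. The search multiplies the time by $\Lambda^{O(mJ)}$, which is absorbed in the stated bound. ∎
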